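# Distributed Non-Stochastic Experts with Few Communication Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributed experts problem of Kanade, Liu and Radunović, $k$ sites and a coordinator try to keep both regret and communication small over $T$ steps. Their algorithm chooses at random between two communication schedules, one cheap and one expensive. We determine how far this idea can be taken against an oblivious adversary.

Suppose an algorithm chooses among $m$ schedules. Each schedule may depend on the payoffs, and predictions and message contents are unrestricted. Take two experts and a target regret $R\ge k$ between order $\sqrt T$ and order $\sqrt{kT}$. For every fixed $m$, the optimal communication is
$$\tilde\Theta\big(T(k/R)^{1-1/(2^m-1)}\big)\ \text{ if the sites predict},\qquad \Theta\big(T(k/R)^{1-1/m}\big)\ \text{ if the coordinator predicts}.$$
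In particular, with one schedule, regret $o(\sqrt{kT})$ requires $\Omega(T)$ messages. If the schedule is selected by $r$ fair bits, it requires $\Omega(T/2^r)$ messages, which is tight for $2^r$ up to nearly $R/k$. All results extend to $n$ experts.

## 1 Introduction

In the non-stochastic experts problem, a decision-maker picks an expert $a^t\in[n]$ at each step $t=1,\dots,T$ and then sees a payoff vector $\mathbf p^t\in[0,1]^n$. Her regret is $\max_a\sum_t\mathbf p^t[a]-\sum_t\mathbf p^t[a^t]$. Hedge [2, 3] attains the optimal expected regret $O(\sqrt{T\log n})$.

Kanade, Liu and Radunović [1] studied this problem when the payoffs arrive at $k$ different sites. For two experts, sharing every payoff gives regret $O(\sqrt T)$ with $O(T)$ messages. Letting each site predict alone gives regret $O(\sqrt{kT})$ with none. Their algorithm DFPL improves on both extremes: for $0<\epsilon<1/5$ and $T\ge2k^{2.3}$, it has regret $O(\sqrt{k^{5(1+\epsilon)/6}T})$ and sends $O(T/k^\epsilon)$ messages. They ask whether regret below $\sqrt{kT}$ is possible with $T^{1-\delta}f(k)$ messages. Their lower bounds for oblivious adversaries cover only algorithms that are silent or that use particular prediction rules.

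DFPL tosses a biased coin for each block of steps. The coin decides whether the system synchronizes after every step or only at the end of the block. The analysis uses only the bias of these coins, so it is unchanged if one toss serves for all blocks. The guarantee for two experts therefore comes from a single random choice between two schedules. This suggests the question we answer here:

> *What is the best trade-off between regret and communication for an algorithm that chooses at random among $m$ communication schedules?*

## 2 Models and Summary of Results

We use the two models of [1]. There are $k\ge2$ sites, each linked only to a coordinator, and $n\ge2$ experts. The vector $\mathbf p^t$ is revealed to a single site $s^t$ at the end of step $t$.

**Adversaries:** The adversary is oblivious. It knows the algorithm and fixes the input $(s^t,\mathbf p^t)_{t\le T}$ in advance.

**Communication:** We count messages, which are delivered without delay. A broadcast counts as $k$ messages. As in [1, Section 3.1], all nodes know the current step. Each message in our algorithms holds at most $n$ real numbers. Our lower bounds allow messages of any length.

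**Schedules:** An *$m$-schedule algorithm* draws a seed $\omega\in[m]$, known to all nodes, with probabilities $\pi_1,\dots,\pi_m$ of its choice. It may use any amount of further randomness, private or shared, to pick experts and to compose messages. The only restriction is that *who sends to whom, and when, is determined by the seed and the input*.

Thus $m=1$ already includes every deterministic rule for triggering messages from the payoffs. The two-expert DFPL with a single toss has $m=2$.

**Goal:** Let $C_m(R)$ be the infimum of the $C$ for which some $m$-schedule algorithm has expected regret at most $R$ and expected communication at most $C$ on every input. Throughout, $c>0$ is a sufficiently small absolute constant, and we assume
$$k\ln n\le cT,\qquad R\ge2\sqrt{T\ln n}.$$
Hidden constants are absolute unless stated otherwise.

**1. Site Prediction Model:** Site $s^t$ is queried at the start of step $t$ and picks $a^t$. Regret $O(\sqrt{kT\ln n})$ needs no communication, so only smaller regret is of interest.

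**Theorem 1.** *In the site prediction model, let $R\le c\sqrt{kT\ln n}$ and $m\ge1$, and put*
$$F=T\cdot\min\Big\{1,\frac{k\ln n}{R}\Big\}^{1-\frac1{2^m-1}}.$$
*Then $\Omega(F/m)\le C_m(R)\le O\big(mF\sqrt{\log(nT)}\big)$.*

**2. Coordinator Prediction Model:** The coordinator picks $a^t$. Site $s^t$ learns that it was chosen only afterwards, when it sees $\mathbf p^t$.

**Theorem 2.** *In the coordinator prediction model, let $R\le cT$ and $m\ge1$, and put*
$$F=\begin{cases}T\cdot\min\{1,\ k\ln n/R\}^{1-1/m}&\text{if }R<\sqrt{kT\ln n},\\[2pt] k\ln n\cdot(T/R)^{1+1/m}&\text{otherwise.}\end{cases}$$
*Then $\Omega(F/m)\le C_m(R)\le O(mF)$.*

Both upper bounds use periodic schedules that ignore the payoffs, while the lower bounds allow schedules that depend on them. For every fixed $m$, the theorems identify the best exponent $\delta$ in the question of [1]. Table 1 lists the first cases.

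| Schedules | Site prediction | Coordinator prediction |
|---|---|---|
| $1$ | $T$ | $T$ |
| $2$ | $k^{2/3}T^{2/3}$ | $k^{1/2}T^{3/4}$ |
| $3$ | $k^{6/7}T^{4/7}$ | $k^{2/3}T^{2/3}$ |
| $\log T$ | $k\sqrt T$ (already with $O(\log\log T)$ schedules) | $k\sqrt T$ |

*Table 1: Messages necessary and sufficient for regret $\Theta(\sqrt T)$, up to logarithmic factors. Here $n=2$, and $k$ lies between a large constant and $\sqrt T$.*

**Lower Bound Results:** The case $m=1$ shows that the two extreme algorithms cannot both be beaten unless the timing of messages is random. More generally, some schedule must be used with small probability. This gives a trade-off in terms of fair bits.

**Theorem 3.** *In either model, let $R\le c\sqrt{kT\ln n}$ and let the seed consist of $r$ fair bits. Then regret $R$ requires communication $\Omega(T/2^r)$. For every fixed $\theta\in(0,1)$, communication $O_\theta(T/2^r)$ suffices whenever $2^r\le(R/(4k\ln n))^{1-\theta}$.*

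The lower bounds in Theorems 1 and 2 lose a factor $m$, so they do not determine the trade-off for unrestricted seeds. We do not address adaptive adversaries.

**Related Work:** The closest work is [1]. It states a lower bound of about $T/k$ messages against adaptive adversaries. Against oblivious adversaries, it gives lower bounds for algorithms based on approximate counters, and for a coordinator that runs follow the perturbed leader on reported sums. Those two bounds restrict the prediction rule and allow arbitrary random timing. Ours restrict only the randomness in the timing.

The label-efficient forecaster [4] has regret $O(T\sqrt{\log n/C})$ with $C$ messages in the coordinator model. By Theorem 2, for $k\log n\ll C\ll T$, the best single schedule is worse by a factor $\Theta(\sqrt k)$. A gap of $\sqrt k$ between deterministic and randomized protocols is also known for count tracking [5]. With one site and an unrestricted seed, the lazy leader of Kalai and Vempala [6] needs only $O(\sqrt T)$ messages for two experts.

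Jia et al. [7] and Woodruff and Zhou [8] study a more general model, in which each step's loss is spread over all servers. Their communication upper bounds are at least linear in $T$ at optimal regret, and the lower bound in [7] assumes limited server memory. We know of no earlier bounds in terms of the number of schedules. In competitive analysis, algorithms that make one bounded random choice are called barely random [9].

We borrow several tools. The idea that a rare expensive schedule can repay the losses of a cheap one is from [1]. Our telescoping correction is the randomized multilevel estimator of Rhee and Glynn [10]. Our local filter combines prediction with almost no loss to a default expert [11, 12], the product update of [13], and a fixed point in the style of [14]. The lower bound uses the cut-and-paste property of protocols [15] to extend the no-communication argument of [1, Lemma 3]. The exponents $2/3,4/7,\dots$ also occur in batched bandits [16], through a similar recursion.

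## 3 Site-prediction model

### 3.1 Upper Bounds

Fix $m\le T$ and periods $L_1,\dots,L_m$, where $L_{i+1}$ divides $L_i$. Table 2 gives the notation.

| Symbol | Definition |
|---|---|
| $i$-block | The steps $jL_i+1,\dots,(j+1)L_i$, for an integer $j\ge0$ |
| $\tau_i(t)$ | The largest multiple of $L_i$ that is less than $t$ |
| $\tilde{\mathbf p}^t$ | The filtered payoff vector at step $t$ |
| $\mathbf P^t,\ \tilde{\mathbf P}^t$ | $\sum_{s\le t}\mathbf p^s$ and $\sum_{s\le t}\tilde{\mathbf p}^s$ |
| $\mathbf h_i^t$ | The distribution with $\mathbf h_i^t[a]\propto\exp(\tilde{\mathbf P}^{\tau_i(t)}[a]/\eta)$ |
| spread of a vector | Its largest entry minus its smallest entry |
| $\Lambda,\ \lambda_i$ | $\ln(nT^2(T+1))$ and $\min\{1/2,\sqrt{k\Lambda/L_i}\}$ |

*Table 2: Notation for Section 3.1.*

**Algorithm Description:** The algorithm has two parts, shown in Figure 1. FILTER runs at each site without communication. It replaces each expert $b$ by a mixture $\mathbf u^b$ that exploits trends visible at that site. After filtering, the lead of one expert over another changes by only about $\sqrt{kL}$ in a block of $L$ steps. MIX then simulates Hedge on the filtered payoffs, exactly in expectation. Each schedule corrects the error of the next coarser one.

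> **(a) MIX**
>
> 1. Draw the seed $i\in[m]$ with probability $\pi_i$.
> 2. At every multiple of $L_i$, the sites send their sums of filtered payoffs to the coordinator. It returns the distribution for the steps $t$ of the next $i$-block:
> $$\mathbf x^t=\mathbf h_1^t\quad\text{if }i=1,\qquad \mathbf x^t=\mathbf h_1^t+\frac{\mathbf h_i^t-\mathbf h_{i-1}^t}{\pi_i}\quad\text{if }i\ge2.$$
> If $L_i=1$, only the queried site communicates. It requests $\mathbf x^t$, receives it, and reports $\tilde{\mathbf p}^t$.
> 3. The queried site draws $b\sim\mathbf x^t$ and follows $a^t\sim\mathbf u^b$.
>
> **(b) FILTER**, run by the site queried at step $t$
>
> 1. For each $i<m$: if this is the site's first query in the current $i$-block, retire its weights $W(b,a,i)$, for all $a,b\in[n]$, and create new ones of value $1/(nT^2)$.
> 2. Put $c_{ba}=\sum_{i<m}\lambda_iW(b,a,i)$. With $\mathbf e_b$ the point mass at $b$, find distributions satisfying
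> $$\mathbf u^b=\frac{\mathbf e_b+\sum_ac_{ba}\mathbf u^a}{1+\sum_ac_{ba}}\qquad(b\in[n]).\tag{1}$$
> 3. On seeing $\mathbf p^t$, set $\tilde{\mathbf p}^t[b]=\mathbf u^b\cdot\mathbf p^t$. Multiply each $W(b,a,i)$ by $1+\lambda_i(\tilde{\mathbf p}^t[a]-\tilde{\mathbf p}^t[b])$.

*Figure 1: (a) The mixture of schedules. (b) The local filter.*

To solve (1), consider a walk on $[n]$ that, from $b$, stops or jumps to $a$ with probabilities proportional to $1$ and $c_{ba}$. The walk stops almost surely. Take $\mathbf u^b$ to be the law of its final position when it starts at $b$. The vectors $\tilde{\mathbf p}^t$ lie in $[0,1]^n$ and are determined by the input alone.

**Lemma 1.** *For every expert $b$, $\tilde{\mathbf P}^T[b]\ge\mathbf P^T[b]-1$. For $i<m$, the sum of $\tilde{\mathbf p}^t$ over any prefix of an $i$-block has spread at most $2\sqrt{kL_i\Lambda}$.*

*Proof.* The inner product of (1) with $\mathbf p^t$ gives
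$$\tilde{\mathbf p}^t[b]-\mathbf p^t[b]=\sum_ac_{ba}\big(\tilde{\mathbf p}^t[a]-\tilde{\mathbf p}^t[b]\big).$$
The right side is the total change in the weights $W(b,\cdot,\cdot)$ in step 3 of FILTER. Consider all weights with first index $b$ created up to time $t$, at any site, keeping retired weights at their last values. Their total value minus their total initial value equals $\tilde{\mathbf P}^t[b]-\mathbf P^t[b]$.

At most $mnT$ such weights are created, so their initial values sum to at most $1$. All weights stay positive. This proves the first claim, and also shows that no weight exceeds $T+1$.

Now fix $a$, $b$ and a prefix of an $i$-block in which site $j$ has $T_j$ queries. The weight $W(b,a,i)$ at this site has grown by a factor of at most $e^\Lambda$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, the sum of $\tilde{\mathbf p}^t[a]-\tilde{\mathbf p}^t[b]$ over those queries is at most $\Lambda/\lambda_i+\lambda_iT_j$.

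Summing over sites gives at most $k\Lambda/\lambda_i+\lambda_iL_i$. This is the claimed bound when $L_i\ge4k\Lambda$. Otherwise the trivial bound $L_i$ suffices. ∎

**Lemma 2.** *Suppose that, for each $i<m$, the sum of $\tilde{\mathbf p}^t$ over any prefix of an $i$-block has spread at most $\Delta_i$, and that $\pi_{i+1}\ge2\Delta_i/\eta$. Then every $\mathbf x^t$ is a probability distribution, and*
$$\max_b\tilde{\mathbf P}^T[b]-\mathbb E\sum_t\mathbf x^t\cdot\tilde{\mathbf p}^t\le\eta\ln n+\frac{TL_m}{8\eta}.$$
*Under seed $i$, MIX sends at most $2kT/L_i$ messages if $L_i>1$, and at most $3T$ if $L_i=1$.*

*Proof.* Because the periods are nested, the coordinator can compute $\mathbf x^t$ under seed $i$. The message counts are immediate.

Adding a vector of spread $\Delta$ to the cumulative payoffs changes each Hedge probability by a factor in $[e^{-\Delta/\eta},e^{\Delta/\eta}]$. Also $\Delta_1/\eta\le\pi_2/2\le1/2$. So for $i\ge2$, in every coordinate,
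$$\mathbf h_{i-1}^t-\mathbf h_i^t\le\frac{\Delta_{i-1}}\eta\,\mathbf h_{i-1}^t\le\frac{\Delta_{i-1}}\eta\,e^{1/2}\,\mathbf h_1^t\le\pi_i\mathbf h_1^t.$$
Hence $\mathbf x^t\ge0$, and its entries sum to $1$.

Averaging over the seed telescopes to $\mathbb E\,\mathbf x^t=\mathbf h_m^t$. This is Hedge updated once per $m$-block. Its usual analysis [2, Theorem 2.2], with Hoeffding's lemma applied to each block sum, gives the stated regret. ∎

*Proof of the upper bound in Theorem 1.* Put $\eta=R/(2\ln n)$ and $\xi=4k\sqrt\Lambda/\eta$. By Lemma 1, the condition of Lemma 2 holds if $\pi_{i+1}\ge\xi\sqrt{L_i/k}$. Define
$$\rho=\xi^{-2/(2^m-1)},\qquad z_i=\rho^{2^{m-i}-1},\qquad \varepsilon=1/z_1=\xi\sqrt\rho=\xi^{1-1/(2^m-1)}.$$

First suppose that $\rho\ge4$, which also ensures $m\le T$. Choose the parameters as follows.

- Let $L_m=1$. For $i<m$, let $L_i$ be $k$ times the largest power of two not exceeding $z_i$.
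- For $i\ge2$, let $\pi_i$ be the smallest number $2^j$, $j\in\mathbb Z$, that is at least $\varepsilon z_i$. Since $z_{i+1}\le z_i/4$, these sum to at most $2/3$. Seed $1$ gets the remaining probability.

As $z_i=\rho z_{i+1}^2$, we have $\pi_{i+1}\ge\varepsilon z_{i+1}=\xi\sqrt{z_i}$, as required. Lemmas 1 and 2 bound the regret by
$$1+\frac R2+\frac{T\ln n}{4R}\le R.$$
Seed $i$ has probability at most $2\varepsilon z_i$ and sends at most $4T/z_i$ messages. The expected communication is therefore at most $8m\varepsilon T$.

If $\rho<4$, use instead the largest $m'<m$ whose value of $\rho$ is at least $4$. That value is less than $4^3$, so the resulting $\varepsilon$ is at most $8\xi$. If there is no such $m'$, then $\xi>1/2$ and we use full communication.

In every case the cost is $O(mT\min\{1,\xi\}^{1-1/(2^m-1)})$. Substituting $\xi=8\sqrt\Lambda\,k\ln n/R$ finishes the proof. ∎

**Remark 1.** The coordinator can draw the seed and announce it with $k$ messages. This changes none of our upper bounds, so they need no shared randomness.

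### 3.2 Lower Bounds

The algorithm gives each schedule enough probability to correct the preceding one. We show that every algorithm must do the same. To treat both models together, put $\nu=\lfloor\log_2n\rfloor$ and
$$(K,\beta)=(k,\ 1/2)\ \text{ for site prediction},\qquad (K,\beta)=(\lfloor k/2\rfloor,\ 1)\ \text{ for coordinator prediction}.$$

**Lemma 3.** *Let $H$ be a set of seeds of total probability $1-q$. Suppose that on every input, the numbers of messages sent under the seeds in $H$ sum to at most $B$. Let $\ell,J\ge1$ be integers with*
$$\text{(a) }400\,\ell B\le T,\qquad\text{(b) }256\,\nu JK\ell\le T,\qquad\text{(c) }q\sqrt J\le1/3072.$$
*Then on some input the expected regret is at least $\nu K\ell^\beta\sqrt J/96$.*

The proof is in Appendix A. In the site model, the adversary draws a block of fair coin tosses, $\ell$ per site, and simulates the schedules in $H$. If these are likely to send many messages, it plays the tosses and uses up their budget.

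Otherwise most sites would stay silent even if their tosses were reversed. The adversary reverses some of these sites so that all their sums point in one random direction. The total then moves by about $k\sqrt\ell$, while the distribution of what any single node sees under $H$ is unchanged. Only seeds outside $H$ can profit. Over $J$ such blocks, the best expert gains about $k\sqrt{\ell J}$, and those seeds recover only $O(qJk\sqrt\ell)$.

Applying Lemma 3 to the $j$ most likely seeds, for each $j$, gives the following recursion. Its proof is in Appendix B. Put $A=1552^2$ and $c_1=10^{-6}$. Let $\ell_0=1$ for site prediction and $\ell_0=\lceil AR^2/(\nu KT)\rceil$ for coordinator prediction.

**Lemma 4.** *Let an $m$-schedule algorithm have expected regret at most $R$ and expected communication at most $C$, where $C>0$ and $R$ is in the range of Theorem 1 or 2, according to the model. Order the seeds so that $\pi_1\ge\dots\ge\pi_m$, and put*
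$$z_j=\frac{T\pi_j}{400C},\qquad\varepsilon=\frac{400mC}T,\qquad\zeta=\frac{\nu K}R,\qquad\alpha=\max\Big\{1,\frac\varepsilon{c_1\zeta}\Big\}.$$
*Then $z_m<\ell_0$. Moreover, there is an index $j^*$ with $\varepsilon z_{j^*}\ge c_1$ such that*
$$z_j\le\max\{\ell_0,\ (\alpha z_{j+1})^{1/\beta}\}\qquad\text{for }j^*\le j<m.$$

*Proof of the lower bound in Theorem 1.* Here $\ell_0=1$ and $1/\beta=2$. Backward induction gives $z_j\le\alpha^{2^{m-j+1}-2}$ for $j\ge j^*$. Hence $c_1\le\varepsilon\alpha^{2^m-2}$.

If $\alpha=1$, then $\varepsilon\ge c_1$. Otherwise $\varepsilon^{2^m-1}\ge c_1^{2^m-1}\zeta^{2^m-2}$. In both cases
$$C=\frac{\varepsilon T}{400m}\ge\frac{c_1T}{400m}\min\{1,\zeta\}^{1-1/(2^m-1)},$$
and $\zeta=\Theta(k\ln n/R)$. ∎

## 4 Coordinator-prediction model

When the coordinator predicts, a site cannot act on a trend without reporting it. The adversary can then hide a movement of order $L$, rather than $\sqrt{kL}$, in a block of length $L$. This accounts for the different exponents in the two theorems.

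*Proof of Theorem 2.* For the upper bound, run MIX without the filter. Thus $\tilde{\mathbf p}^t=\mathbf p^t$, the expert is drawn directly from $\mathbf x^t$, and Lemma 2 applies with $\Delta_i=L_i$. Put
$$\eta=\frac R{2\ln n},\qquad U=\max\Big\{k,\Big\lfloor\frac{R^2}{T\ln n}\Big\rfloor\Big\},\qquad\xi=\frac{2U}\eta.$$
Let $L_m=1$ if $R<\sqrt{kT\ln n}$, and $L_m=U$ otherwise. In both cases $L_m\le R^2/(T\ln n)$, so the regret bound of Lemma 2 is at most $3R/4$.

Set $\rho=\xi^{-1/m}$, $z_i=\rho^{m-i}$ and $\varepsilon=1/z_1=\xi\rho$. Suppose that $\rho\ge4$. For $i<m$, let $L_i$ be $U$ times the largest power of two not exceeding $z_i$. Choose the $\pi_i$ as in Section 3.1. Then
$$\pi_{i+1}\ge\varepsilon z_{i+1}\ge\xi z_i\ge2L_i/\eta,\tag{2}$$
as Lemma 2 requires. Seed $i$ sends at most $4kT/(Uz_i)$ messages, so the expected communication is at most $8m\varepsilon kT/U$.

If $\rho<4$, pass to the largest $m'<m$ whose value of $\rho$ is at least $4$, or to $m'=1$ if there is none. The resulting $\varepsilon$ is at most $\min\{1,16\xi\}$. In every case the cost is
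$$O\big(m(kT/U)\min\{1,\xi\}^{1-1/m}\big)=O(mF).$$

For the lower bound, use the notation of Lemma 4 with $\beta=1$. Backward induction gives $z_j\le\ell_0\alpha^{m-j}$ for $j\ge j^*$, so $c_1\le\varepsilon\ell_0\alpha^{m-1}$. Considering the two possible values of $\alpha$ gives
$$C\ge\frac{c_1T}{400m\,\ell_0}\min\{1,\zeta\ell_0\}^{1-1/m}.$$
Since $\ell_0=\Theta(\max\{1,R^2/(kT\ln n)\})$, this is $\Omega(F/m)$. ∎

*Proof of Theorem 3.* Apply Lemma 4 with $m=2^r$ equally likely seeds. In both models $\ell_0=O(1)$, so $z_m<\ell_0$ gives $C=\Omega(T/2^r)$.

For the upper bound, the unfiltered algorithm works in both models, with $U=k$ and $\xi=4k\ln n/R$. Take $m=\lceil1/\theta\rceil$. If $r<2(m-1)$, full communication suffices.

Otherwise use $\rho=2^{r/(m-1)}\ge4$, $z_i=\rho^{m-i}$ and $\varepsilon=1/z_1=2^{-r}$. The assumption on $r$ gives $\varepsilon\ge\xi\rho$, so (2) holds. All the $\pi_i$ are multiples of $2^{-r}$, so $r$ fair bits can generate the seed. The cost is at most $8mT/2^r$. ∎

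## Appendix A: Proof of Lemma 3

We use two classical inequalities.

**Khinchine's Inequality** [2, Appendix A]. *A sum $X$ of $\ell$ independent fair signs satisfies $\mathbb E|X|\ge\sqrt{\ell/2}$.*

**Burkholder's Inequality** [17, Theorem 3.1]. *If $D_1,\dots,D_N$ are martingale differences and $\lambda>0$, then*
$$\lambda\Pr\Big[\big(\textstyle\sum_iD_i^2\big)^{1/2}\ge\lambda\Big]\le3\,\mathbb E\big|\textstyle\sum_iD_i\big|.$$

We construct a random input that is independent of the seed and of the algorithm's other randomness. A lower bound on the expected regret for this input implies the same bound for some fixed input.

Put $L=K\ell$, $\Delta=K\ell^\beta$ and $N=\lfloor T/L\rfloor$. By (b), $N\ge T/(2L)$. The input consists of at most $N$ blocks of $L$ steps, followed by zero payoffs. The blocks are divided into at most $\nu$ consecutive phases, and the phase of a block is determined by the earlier blocks.

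Label the experts by vectors in $\{\pm1\}^\nu$, using every label at least once. Each step $t$ of phase $\phi$ has a sign $v_t$, and expert $a$ receives payoff $(1+a_\phi v_t)/2$. Let $y_t=a^t_\phi$, and let $S_\phi$ be the sum of the signs in phase $\phi$. The regret is exactly
$$\frac12\Big(\sum_{\phi=1}^\nu|S_\phi|-\sum_ty_tv_t\Big).\tag{3}$$

### A.1 One block

Fix the input in all earlier blocks. Write $\mathbf v$ for the sites and signs of the current block. Its *sum* is $D=\sum_tv_t$, and the algorithm's *gain* is $G=\sum_ty_tv_t$. Let $X_j$ and $G_j$ be the parts of these sums over the steps with $s^t=j$.

**Plain blocks.** We form $K$ disjoint groups of sites and assign steps to the groups cyclically, $\ell$ steps to each.

- For site prediction, each group is a single site. The signs are independent and fair.
- For coordinator prediction, each group is a pair of sites. An independent fair coin labels one member $+1$ and the other $-1$ for the whole block. Each of the group's steps goes to an independently and uniformly chosen member, and its sign is that member's label.

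In both cases $v_t$ is fair given everything that determines $y_t$. So in a plain block $\mathbb ED=0$, and $\mathbb EG=0$ under every seed.

Let $\mathbf v^g$ be $\mathbf v$ with the signs of group $g$ negated. It has the same law as $\mathbf v$. The variable $Z_g=\sum_{j\in g}|X_j|$ satisfies
$$\mathbb EZ_g\ge\ell^\beta/\sqrt2,\qquad\mathbb EZ_g^2=\ell^{2\beta}.\tag{4}$$
For site prediction this follows from Khinchine's inequality. For coordinator prediction, $Z_g=\ell$ always.

**Free groups.** Let $M(\mathbf v)$ be the number of messages in the block, summed over the seeds in $H$. Call a group $g$ *free* in $\mathbf v$ if none of its sites sends or receives a message during the block, on either $\mathbf v$ or $\mathbf v^g$, under any seed in $H$.

By the definition of a schedule, both notions depend only on the input. Also, $g$ is free in $\mathbf v$ if and only if it is free in $\mathbf v^g$. Each message involves exactly one site, and $\mathbf v^g$ has the law of $\mathbf v$. Hence, for a plain block,
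$$\sum_g\Pr[g\text{ is not free}]\le2\,\mathbb EM.\tag{5}$$

**Claim A.** *Fix a seed in $H$ and all other randomness of the algorithm. Obtain $\mathbf v'$ from $\mathbf v$ by negating the signs at any set of sites that belong to free groups. Then the messages in the block, including their contents, are the same on $\mathbf v'$ as on $\mathbf v$.*

*Proof.* As long as a site in a free group receives nothing, it sends nothing on either version of its local input. Suppose the two executions differ in their messages, and consider the first difference. Until then, the sites in free groups have received nothing, so none of them causes it. Every other node has had the same local input and the same incoming messages in both executions, so it does not cause the difference either. ∎

**Aligned blocks.** Draw a plain block $\mathbf v$ and an independent fair sign $\sigma$. At every site $j$ in a free group, multiply all signs by $\sigma\operatorname{sgn}(X_j)$, where $\operatorname{sgn}(0)=1$. Call the result $\mathbf v'$.

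**Claim B.** *Suppose that $\mathbb EM\le K/50$ for a plain block. Then an aligned block satisfies:*

1. *$\mathbb ED=0$, and $\mathbb EG=0$ under every seed in $H$;*
2. *$\mathbb EG\le2\Delta$ under every seed;*
3. *$\Pr[|D|\ge\Delta/4]\ge1/32$.*

*Proof.* **Part 1.** Fix a seed in $H$, the algorithm's other randomness, and a site $j$ in a group $g$. In either model, $G_j$ is determined by the messages and the local input of site $j$.

If $g$ is not free, Claim A gives $G_j(\mathbf v')=G_j(\mathbf v)$. If $g$ is free, site $j$ is negated with probability $1/2$. Claim A, applied to both $\mathbf v'$ and $\mathbf v^g$, then gives
$$\mathbb E_\sigma G_j(\mathbf v')=\tfrac12\big(G_j(\mathbf v)+G_j(\mathbf v^g)\big).$$
The map $\mathbf v\mapsto\mathbf v^g$ preserves the plain law and the event that $g$ is free. Therefore $\mathbb EG_j(\mathbf v')=\mathbb EG_j(\mathbf v)$. Summing over $j$ gives $\mathbb EG=0$. The same argument with $X_j$ in place of $G_j$ gives $\mathbb ED=0$.

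**Part 2.** For coordinator prediction, $G\le L=\Delta$.

For site prediction, each $\mathbf v'$ can arise from at most $2^k$ blocks $\mathbf v$. So the aligned law has density at most $2^k$ with respect to the plain law. Under the plain law the products $y_tv_t$ are independent fair signs, so $\mathbb Ee^{\lambda G}\le e^{\lambda^2L/2}$. For the aligned law, Jensen's inequality now gives
$$\lambda\,\mathbb EG\le k\ln2+\lambda^2L/2\qquad(\lambda>0).$$
Optimizing $\lambda$ gives $\mathbb EG\le\sqrt{2kL\ln2}\le2\Delta$.

**Part 3.** Let $Z=\sum_{g\text{ free}}Z_g$. By (4), $\mathbb EZ^2\le\Delta^2$. By (4), (5) and the Cauchy–Schwarz inequality,
$$\mathbb EZ\ge\frac\Delta{\sqrt2}-\ell^\beta\sum_g\sqrt{\Pr[g\text{ is not free}]}\ge\frac\Delta{\sqrt2}-\frac\Delta5\ge\frac\Delta2.$$
Since $\mathbb EZ\le\Delta/4+\Delta\sqrt{\Pr[Z\ge\Delta/4]}$, we get $\Pr[Z\ge\Delta/4]\ge1/16$.

Finally, $D(\mathbf v')=Y+\sigma Z$, where $Y$ is the sum of the signs in the groups that are not free. Both $Y$ and $Z$ are functions of $\mathbf v$. At least one of the two values of $\sigma$ gives $|D(\mathbf v')|\ge Z$. ∎

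### A.2 The whole input

Before each block, the adversary computes $\mathbb EM$ for a plain block, given the input so far. It plays a plain block if $\mathbb EM>K/50$, and an aligned block otherwise. This needs only the description of the algorithm.

Call an aligned block a *success* if $|D|\ge\Delta/4$. A phase ends with its $J$-th success. The construction stops when $\nu$ phases have ended or $N$ blocks have been played.

Let $N_{\rm p}$ and $N_{\rm a}$ be the numbers of plain and aligned blocks. The values of $M$ sum to at most $B$ on every input, and there are at most $\nu J$ successes. By Claim B(3) and hypotheses (a) and (b),
$$\mathbb EN_{\rm p}\le\frac{50B}K\le\frac N4,\qquad\mathbb EN_{\rm a}\le32\nu J\le\frac N4.$$
If some phase is unfinished, then $N_{\rm p}+N_{\rm a}=N$. By Markov's inequality, all $\nu$ phases end with probability at least $1/2$.

Every block sum has conditional mean zero, and the phase of a block is determined before the block is drawn. So each $S_\phi$ is a sum of martingale differences. If phase $\phi$ ends, their squares sum to at least $J\Delta^2/16$. Burkholder's inequality gives
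$$\mathbb E|S_\phi|\ge\frac13\cdot\frac{\Delta\sqrt J}4\cdot\frac12=\frac{\Delta\sqrt J}{24}.$$

By Claim B(1, 2), only aligned blocks and seeds outside $H$ contribute to the expected gain, which is at most $q\cdot2\Delta\cdot\mathbb EN_{\rm a}\le64q\nu J\Delta$. By (3) and hypothesis (c), the expected regret is at least
$$\frac{\nu\Delta\sqrt J}2\Big(\frac1{24}-64q\sqrt J\Big)\ge\frac{\nu\Delta\sqrt J}{96}.\qquad∎$$

## Appendix B: Proof of Lemma 4

Put $\pi_{m+1}=z_{m+1}=0$. We first show that, for every $j\le m$,
$$z_j\ge\ell_0\quad\Longrightarrow\quad\varepsilon z_{j+1}\ge c_1\min\{1,\zeta z_j^\beta\}.\tag{6}$$

Suppose $z_j\ge\ell_0$, and let $H=\{1,\dots,j\}$. Every seed in $H$ has probability at least $\pi_j$, so we may take $B=C/\pi_j$ in Lemma 3. The other seeds have total probability $q\le m\pi_{j+1}=\varepsilon z_{j+1}$.

Let $\ell$ be the largest integer in $[\ell_0,z_j]$ with $\zeta\ell^\beta\le1$, or $\ell=\ell_0$ if there is none. Put $\mu=\min\{1,\zeta\ell^\beta\}$. Either $\ell+1>z_j$ or $\zeta(\ell+1)^\beta>1$. Since $(\ell+1)^\beta\le2\ell^\beta$, in both cases
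$$\mu\ge\tfrac12\min\{1,\zeta z_j^\beta\}.$$

Take $J=\lfloor(96/(\zeta\ell^\beta))^2\rfloor+1$, so that $J\le(97/\mu)^2$. Then $\nu K\ell^\beta\sqrt J/96>R$, so one of the hypotheses of Lemma 3 must fail.

Hypothesis (a) holds because $\ell\le z_j$. As $A=256\cdot97^2$, hypothesis (b) holds if $A\nu K\ell/\mu^2\le T$. We check this in two cases.

- If $\zeta\ell^\beta\le1$, the left side equals $AR^2/(\nu K\ell^{2\beta-1})$. For site prediction this is at most $T$ because $R\le c\sqrt{kT\ln n}$. For coordinator prediction it is at most $T$ because $\ell\ge\ell_0$.
- Otherwise $\ell=\ell_0$ and $\mu=1$. The left side is at most $A\nu K+A^2R^2/T$. This is at most $T$ because $k\ln n\le cT$ and $R\le cT$.

So (c) fails, and $q>\mu/(3072\cdot97)$. This proves (6).

Taking $j=m$ in (6) shows that $z_m<\ell_0$. Since $\varepsilon z_1=m\pi_1\ge1$, there is a largest index $j^*$ with $\varepsilon z_{j^*}\ge c_1$. For $j^*\le j<m$ we have $\varepsilon z_{j+1}<c_1$. So if $z_j\ge\ell_0$, the minimum in (6) is its second term, and
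$$z_j^\beta\le\frac{\varepsilon z_{j+1}}{c_1\zeta}\le\alpha z_{j+1}.\qquad∎$$
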